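\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumptions}

\begin{document}

\title{Space Alternating Kullback Proximal Algorithms with Analytic Likelihood Can Have No Karush-Kuhn-Tucker Cluster Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chr\'etien, Hero and Perdry showed that boundary cluster points of Space Alternating Kullback Proximal algorithms satisfy a multiplier rule, but left the sign of the multipliers undetermined. We show that the correct sign cannot be obtained. In a two-block EM algorithm with polynomial likelihood which meets their assumptions, an open set of starting points leads to a circle of cluster points, none of which is a Karush-Kuhn-Tucker (KKT) point. For analytic models with constraints aligned with the blocks, separable Lipschitz semialgebraic penalties, relaxation parameters with a positive limit and iterates in a compact set, we find exactly how many blocks guarantee convergence to a KKT point. The answer is one if the posterior probabilities are injective on each block, two if they are globally injective, and any number if they are an injective immersion on each block. For two blocks and interior cluster points we also give the sharp threshold for convergence in terms of a H\"older and a \L ojasiewicz exponent.
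\end{abstract}

\section{Introduction}

The EM algorithm of Dempster, Laird and Rubin (1977) is often run one block of parameters at a time, as in Meng and Rubin (1993), Fessler and Hero (1994) and Celeux {\em et al.} (2001). Building on the proximal interpretation of Chr\'etien and Hero (2000), Chr\'etien, Hero and Perdry (2009), henceforth CHP, analyzed such methods with nonsmooth penalties and with cluster points on the boundary of the parameter set. Their main structural assumption is that the vector $t(\theta)$ of posterior probabilities is injective in each block of $\theta$. Their Theorem 3.2 and Corollary 3.1 give a first order condition whose multipliers are real numbers. The Karush-Kuhn-Tucker (KKT) condition requires nonnegative multipliers, and the difference matters: a negative multiplier signals a feasible direction of ascent.

Recent results suggest that this gap should close for analytic models. Bregman proximal methods have spurious fixed points on the boundary (Chen, Li and So (2024), Ding and Toh (2025)). Nevertheless, Chen and So (2026) and Chen, Fan and So (2026) proved that bounded iterates of one-block methods with separable kernels, such as the entropy, converge to true stationary points of subanalytic objectives. The analogous result for Euclidean proximal methods by blocks is due to Attouch {\em et al.} (2010, 2013). The closest counterexamples are of a different nature. Boyles (1983) treats a generalized EM sequence, while Powell (1973) and Bolte and Pauwels (2022) use nonanalytic functions. Anagnostides {\em et al.} (2026) construct a $C^\infty$ objective on which continuous time follow-the-regularized-leader stays away from all KKT points, and they prove that analyticity rules this out. We also recall a preprint of Ding and Toh with a $C^\infty$ example for entropic mirror descent in which some cluster points are not KKT points, but we have not been able to check this reference.

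We show here that, for space alternating EM, analyticity does not close the gap. {\em Every} cluster point can violate the KKT condition, for an open set of starting points. Within the analytic setting of Assumptions \ref{ass1} below, and for iterates which stay in a compact subset of the domain, the outcome depends on the number $R$ of blocks as follows.

\begin{center}
\begin{tabular}{l|ccc}
The map $t$ is & $R=1$ & $R=2$ & $R\geq 3$\\ \hline
injective on each block (CHP) & yes & no & no\\
injective & yes & yes & no\\
an injective immersion on each block & yes & yes & yes
\end{tabular}
\end{center}

\noindent Here ``yes'' means that every such sequence converges to a KKT point. ``No'' means that, in some unpenalized EM model, an open set of starting points yields no KKT cluster point at all.

Several ingredients are borrowed. Square root coordinates and the averaging of optimality conditions appear in Chen and So (2026) and Chen, Fan and So (2026). The use of a trial step to exploit the case of two blocks goes back to Grippo and Sciandrone (2000). Adding inactive coordinates whose gradients are negative only on average is the device of Anagnostides {\em et al.} (2026), and our three-block example contains Powell's quadratic form. The main new point is that alternation can sustain an endless rotation in an analytic model in spite of the Kullback proximal term.

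Section 2 fixes the setting. Section 3 proves the positive entries of the table. Section 4 gives the counterexamples, followed by a sharp quantitative threshold for two blocks.

\section{Kullback proximal iterations by blocks}

\subsection{The algorithm}

Split the coordinates of $\mathbb R^p$ into blocks, $\mathbb R^p=\mathcal S_1\oplus\cdots\oplus\mathcal S_R$, and write $\theta_{[r]}$ for the $r$th block of $\theta$. The sets $\theta+\mathcal S_r$ are called {\em slices}. The log-likelihood $l$ and the map $t=(t_1,\ldots,t_J)$ are defined on an open set $D$, and
$$
\Theta=\{\theta\in D\mid t_j(\theta)\geq0\ \forall j\},\qquad
\Theta^\circ=\{\theta\in D\mid t_j(\theta)>0\ \forall j\}.
$$
The function to be maximized on $\Theta$ is $F(\theta)=l(\theta)-\sum_rp_r(\theta_{[r]})$, where the $p_r$ are penalties. Given weights $\alpha_j>0$, let
$$
I(\theta,\bar\theta)=\sum_j\alpha_jt_j(\theta)\,\phi\Big(\frac{t_j(\bar\theta)}{t_j(\theta)}\Big),
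\qquad \phi(\tau)=\tau\log\tau-\tau+1 .
$$

\begin{definition}
Let $\theta^0\in\Theta^\circ$ and $r(k)=(k\bmod R)+1$. The Space Alternating Penalized Kullback Proximal algorithm of CHP is
\begin{equation}\label{alg}
\theta^{k+1}\in{\rm argmax}\big\{F(\theta)-\beta_kI(\theta,\theta^k)\mid\theta\in\Theta^\circ\cap(\theta^k+\mathcal S_{r(k)})\big\}.
\end{equation}
A sequence is {\em admissible} if it satisfies (\ref{alg}) and lies in a compact subset of $D$.
\end{definition}

All our examples are {\em binary EM models}. By this we mean that $D$ is bounded, $l$ is bounded above on $\Theta$, $p_r=0$, $\alpha_j=\beta_k=1$, and $t$ consists of pairs $(q_i,1-q_i)$. Then
$$
I(\theta,\bar\theta)=\sum_iK(q_i(\bar\theta),q_i(\theta)),\qquad
K(\bar q,q)=\bar q\log\frac{\bar q}q+(1-\bar q)\log\frac{1-\bar q}{1-q}.
$$
To justify the name, let the observed event have probability proportional to $e^{l(\theta)}$. Given this event, let the missing data be independent bits with means $q_i(\theta)$. Then (\ref{alg}) is an E-step followed by an exact M-step over one block.

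\subsection{Notations and assumptions}

The letters $c,C$ denote positive constants, and a bar marks the value of a quantity before the current step. A point $\theta^*\in\Theta$ is a {\em KKT point} if there are $\mu_j\geq0$ with $\mu_jt_j(\theta^*)=0$ and
$$
0\in\nabla l(\theta^*)-\sum_r\partial p_r(\theta^*_{[r]})+\sum_j\mu_j\nabla t_j(\theta^*),
$$
where $\partial p_r\subset\mathcal S_r$ is the Clarke subdifferential.

\begin{ass}\label{ass1}
{\rm (i) The functions $l$ and $t_j$ are real analytic on $D$.\\
(ii) Each $p_r$ is locally Lipschitz and semialgebraic.\\
(iii) The $\beta_k$ are positive and converge to a positive limit.\\
(iv) Every $\theta^*\in\Theta$ has analytic local coordinates $\omega$, centered at $\theta^*$ and obtained by changing variables within each block, in which each $t_j$ vanishing at $\theta^*$ has the form $\omega_{i(j)}h_j$ with $h_j$ analytic and positive.}
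\end{ass}

Part (ii) covers the $\ell_1$ and SCAD penalties. Part (iv) says that the constraints are aligned with the blocks. We write $A$ for the set of indices $i(j)$, so that locally $\Theta=\{\omega_i\geq0,\ i\in A\}$. The three rows of the table correspond to the following conditions.

\medskip
\noindent (H1) $t$ is injective on the intersection of $\Theta$ with each slice.\\
(H2) $t$ is injective on $\Theta$.\\
(H3) (H1) holds, and the differential of $t$ at each point of $\Theta$ is injective on each $\mathcal S_r$.
\medskip

Condition (H1) is Assumption 3(iv) of CHP, and it coincides with (H2) when $R=1$. A binary EM model satisfying Assumptions \ref{ass1} and (H1) meets Assumptions 1 and 3 of CHP, with $l=-\infty$ outside the bounded set $D$. By (iv), the gradient of each active constraint lies in a single block, which is the additional hypothesis of their Corollary 3.1. Their remaining requirements are that maximizers exist and that cluster points lie in $D$. We prove both for our examples.

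\section{Asymptotic properties in the convergent cases}

Throughout this section Assumptions \ref{ass1} hold and $(\theta^k)$ is admissible.

\subsection{Basic estimates}

Put $\Delta_k=F(\theta^{k+1})-F(\theta^k)$. We use the elementary inequalities
\begin{equation}\label{hell}
(\sqrt t-\sqrt{\bar t}\,)^2\leq t\,\phi(\bar t/t)\leq(t-\bar t)^2/t,\qquad t,\bar t>0 .
\end{equation}

\begin{lemma}\label{mono}
We have $\Delta_k\geq c\,\|\sqrt{t(\theta^{k+1})}-\sqrt{t(\theta^k)}\|^2$, and $F(\theta^k)$ increases to a finite limit $F^*$. Under (H1), $\theta^{k+1}-\theta^k\to0$.
\end{lemma}
{\bf Proof}. Comparing $\theta^{k+1}$ with $\theta^k$ in (\ref{alg}) gives $\Delta_k\geq\beta_kI(\theta^{k+1},\theta^k)$. The first two claims follow from (\ref{hell}) and compactness. A cluster point of the pairs $(\theta^k,\theta^{k+1})$ then consists of two points of $\Theta$ in a common slice with the same image under $t$. They are equal by (H1). \hfill$\Box$

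\medskip
Let $E_k=F^*-F(\theta^k)$. When $R\leq2$, the next lemma needs no quantitative bound on $\theta^{k+1}-\theta^k$.

\begin{lemma}\label{key}
Assume either (H1) and $R\leq2$, or (H3). There is $\vartheta\in(\frac12,1)$ such that, for all large $k$,
\begin{equation}\label{rec}
E_k^{2\vartheta}\leq C(\Delta_{k-R}+\cdots+\Delta_k).
\end{equation}
\end{lemma}
{\bf Proof}. The cluster set is compact and the steps tend to zero. It therefore suffices to treat those $k$ for which $\theta^{k-R},\ldots,\theta^{k+1}$ lie in a small neighborhood of a given cluster point $\theta^*$, and then to take the largest of finitely many exponents.

In the coordinates of Assumption \ref{ass1}(iv), substitute $\omega_i=\xi_i^2$ for $i\in A$ and $\omega_i=\xi_i$ otherwise. The function $f=F^*-F$ is defined for all $\xi$ near $0$ and vanishes at $0$. It is the sum of an analytic function and of Lipschitz subanalytic functions of single blocks. By Proposition \ref{loj} in the Appendix,
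\begin{equation}\label{lojeq}
|f(\xi)|^{\vartheta}\leq C\|g\|\quad\text{for every Fr\'echet subgradient $g$ of $f$ at $\xi$}
\end{equation}
on a small closed cube $Q$ centered at $0$. We represent the iterates by points $\xi^k\in\frac12Q$ with $\xi_i^k>0$ for $i\in A$. On this orthant, $\varrho_j=\sqrt{t_j}$ is the restriction of an analytic function of $\xi$, equal to $\xi_{i(j)}\sqrt{h_j}$ when $t_j(\theta^*)=0$.

A. {\em The block just updated.} Consider the step from $\bar\theta=\theta^{k-1}$ to $\theta=\theta^k$. We have $\nabla I=\sum_j\alpha_j(t_j-\bar t_j)\nabla\log t_j$, hence
\begin{equation}\label{dI}
\frac{\partial I}{\partial\omega_i}=O(\|t-\bar t\|)+\sum_{j:\,i(j)=i}\alpha_jh_j\Big(1-\frac{\bar t_j}{t_j}\Big),
\end{equation}
where the sum is empty if $i\notin A$. Since $F$ is Lipschitz in $\omega$, optimality bounds the left side for $i$ in the moving block. Thus $\bar t_j/t_j$ is bounded when $i(j)$ is in that block. It is bounded for the other $j$ too, because either $t_j(\theta^*)>0$ or $\omega_{i(j)}$ has not moved. By Lemma \ref{mono},
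$$
\nabla_\xi I=2\sum_j\alpha_j(\varrho_j-\bar\varrho_j)\Big(1+\frac{\bar\varrho_j}{\varrho_j}\Big)\nabla_\xi\varrho_j=O(\sqrt{\Delta_{k-1}}).
$$
By optimality again, $f$ has at $\xi^k$ a partial subgradient in block $r(k-1)$ of norm $O(\sqrt{\Delta_{k-1}})$. With (\ref{lojeq}), this settles the case $R=1$.

B. {\em The case (H3).} Here $\|\omega-\bar\omega\|\leq C\|t-\bar t\|=O(\sqrt{\Delta_{k-1}})$. The same bound holds for $\|\xi-\bar\xi\|$, since $\xi_{i(j)}=\varrho_j/\sqrt{h_j(\omega)}$. Using (\ref{move}) in the Appendix, transport to $\xi^k$ the partial subgradients which part A provides for the last $R$ steps. Together they form a subgradient of squared norm $O(\Delta_{k-R}+\cdots+\Delta_{k-1})$, and (\ref{rec}) follows.

C. {\em The case $R=2$.} Let $\tilde\xi$ minimize $f+M\|\cdot-\xi^k\|^2$ over the points of $Q$ which differ from $\xi^k$ only in block $r(k)$, and put $d=\|\tilde\xi-\xi^k\|$. Since $f$ is Lipschitz, $\tilde\xi$ is interior to $Q$ when the constant $M$ is large. For $i\in A$, compare $\tilde\xi$ with the point obtained by resetting its $i$th coordinate to $\xi_i^k$. This gives
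$$
M(\tilde\xi_i-\xi_i^k)^2\leq L\,|\tilde\xi_i^2-(\xi_i^k)^2|,
$$
where $L$ is a Lipschitz constant of $F$ in $\omega$. For $M\geq3L$ we get $\tilde\xi_i\geq\xi_i^k/2$. So $\tilde\xi$ represents a competitor $\tilde\theta$ in (\ref{alg}), and (\ref{hell}) gives $\beta_kI(\tilde\theta,\theta^k)\leq C_0d^2$ with $C_0$ independent of $M$. Taking also $M\geq2C_0$, we obtain
$$
E_{k+1}\leq f(\tilde\xi)+C_0d^2\leq E_k-C_0d^2 .
$$
Hence $C_0d^2\leq\Delta_k$ and $E_k\leq f(\tilde\xi)+2\Delta_k$. At $\tilde\xi$, the function $f$ has a partial subgradient of norm $2Md$ in block $r(k)$. By part A and (\ref{move}), it has one of norm $O(\sqrt{\Delta_{k-1}}+d)$ in block $r(k-1)$. There is no other block, so $|f(\tilde\xi)|^{2\vartheta}\leq C(\Delta_{k-1}+\Delta_k)$ by (\ref{lojeq}). Since $2\vartheta>1$, (\ref{rec}) follows. \hfill$\Box$

\begin{lemma}\label{sum}
If (\ref{rec}) holds, then $E_k=O(k^{-1/(2\vartheta-1)})$, and $\sum_k\Delta_k^{1/(2m)}<\infty$ whenever $1\leq m<\vartheta/(2\vartheta-1)$.
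\end{lemma}
{\bf Proof}. Summing (\ref{rec}) over $n+R\leq k<2n$ gives $nE_{2n}^{2\vartheta}\leq CE_n$ for large $n$. With $\nu=1/(2\vartheta-1)$, this reads $((2n)^\nu E_{2n})^{2\vartheta}\leq Cn^\nu E_n$. As $2\vartheta>1$, the sequence $n^\nu E_n$ is bounded along the powers of two, hence everywhere by monotonicity of $E_n$. By H\"older's inequality,
$$
\sum_{n\leq k<2n}\Delta_k^{1/(2m)}\leq n^{1-1/(2m)}E_n^{1/(2m)}=O\big(n^{1-(\nu+1)/(2m)}\big).
$$
The exponent is negative because $(\nu+1)/2=\vartheta/(2\vartheta-1)$. It remains to sum over the powers of two. \hfill$\Box$

\subsection{Cluster points}

\begin{theorem}\label{pos}
Let Assumptions \ref{ass1} hold and let $(\theta^k)$ be admissible.

(i) If (H1) holds and $R\leq2$, or if (H3) holds, then $t(\theta^k)$ converges and $E_k=o(1/k)$.

(ii) If (H2) holds and $R\leq2$, or if (H3) holds, then $\theta^k$ converges to a KKT point.
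\end{theorem}
{\bf Proof}. Since $\vartheta<1$, Lemma \ref{sum} applies with $m=1$, and (i) follows from Lemma \ref{mono}. Under (H2), the convergence of $t(\theta^k)$ leaves only one cluster point. Under (H3), $\|\theta^{k+1}-\theta^k\|=O(\sqrt{\Delta_k})$ is summable. In both cases $\theta^k$ has a limit $\theta^*$.

We check the KKT condition in the coordinates $\omega$ at $\theta^*$. Fix $r$ and consider the large indices $k$ with $r(k)=r$. The vector $\beta_k\nabla_{[r]}I(\theta^{k+1},\theta^k)$ belongs to $(\nabla_{[r]}l-\partial p_r)(\theta^{k+1})$. The Clarke subdifferential is convex, locally bounded and outer semicontinuous. Thus the Ces\`aro means of these vectors have a cluster point $g\in(\nabla_{[r]}l-\partial p_r)(\theta^*)$.

By (\ref{dI}), $g_i=0$ for $i\notin A$. For $i\in A$, (\ref{dI}) and the boundedness of the ratios give
$$
\beta_k\frac{\partial I}{\partial\omega_i}(\theta^{k+1},\theta^k)=H_i\Big(1-\frac{\omega_i^k}{\omega_i^{k+1}}\Big)+o(1)
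$$
with a constant $H_i>0$. The product of the successive ratios $\omega_i^k/\omega_i^{k+1}$ telescopes and tends to $+\infty$. Their arithmetic mean is therefore eventually at least $1$, and $g_i\leq0$. This is the KKT condition in block $r$. \hfill$\Box$

\section{Application: EM sequences without KKT cluster points}

\begin{definition}
In a binary EM model, a circle $\Gamma\subset\Theta$ is a {\em trap} if it contains no KKT point and there is a nonempty open set of starting points with the following property: all the problems (\ref{alg}) have maximizers and, whichever ones are selected, the set of cluster points is $\Gamma$.
\end{definition}

Sequences attracted by a trap are admissible, since $D$ is bounded. In our examples a vector $a\in\mathbb R^2$ in the first block and a vector $b\in\mathbb R^2$ in the second overtake each other around the unit circle. We identify $\mathbb R^2$ with $\mathbb C$ and write
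$$
[b,a]=b_1a_2-b_2a_1=|a|\,|b|\sin(\arg a-\arg b).
$$

\subsection{Two mixing weights}

The following component turns a rotation into a violation of the KKT condition. For $|b|<2$, $-\frac1{10}<z_i<1$ and $i=1,2$, put
$$
G_i(b)=\frac{1+24b_i^2}{10},\qquad w_i=\frac{z_iG_i(b)}{1-z_i+z_iG_i(b)},
$$
$$
l_0(z,b)=\sum_{i=1}^2\log\big(1-z_i+z_iG_i(b)\big).
$$
We place $z$ in the first block, add $l_0$ to the log-likelihood, and include $w_1,w_2$ among the probabilities $q_i$. Nothing else will depend on $z$. The resulting constraints are $z_i\geq0$, in the form required by Assumption \ref{ass1}(iv). If $z=0$ and $|b|=1$, then $G_1+G_2=\frac{13}5$, so that
\begin{equation}\label{gap}
\max_{i}\frac{\partial l}{\partial z_i}=\max_iG_i(b)-1\geq\frac3{10}.
\end{equation}
Such a point is not a KKT point.

The contribution of this component to the objective of (\ref{alg}) is
$$
l_0-\sum_iK(\bar w_i,w_i)=\sum_i\big(-K(\bar w_i,z_i)+\bar w_i\log G_i(b)\big).
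$$
Let $\zeta=\max_iz_i/(1-z_i)$ be the larger of the two odds. We read off two facts.

\medskip
\noindent(Z1) In a step of block 1, $z$ separates from the other variables, and the odds $z_i/(1-z_i)$ are multiplied by $G_i(b)<10$.\\
(Z2) In a step of block 2, the contribution is a continuous function of $b$ with oscillation at most $C\zeta$.

\medskip
Although one of the two factors $G_i$ exceeds $1$ at each point of the circle, both weights die out under a slow and nearly uniform rotation.

\begin{lemma}\label{avg}
There is $\eta>0$ with the following property. Let $b^j=\rho_je^{{\rm i}\psi_j}$, $0\leq j\leq n$, with $|\rho_j-1|\leq\eta$. Let $(\gamma_j)_{j<n}$ be nonincreasing, and suppose that for $j<n$
$$
|\psi_{j+1}-\psi_j-\gamma_j|\leq\eta\gamma_j,\qquad c\,(j+1)^{-5/6}\leq\gamma_j\leq\eta .
$$
Then $\prod_{j<n}G_i(b^j)\leq C(c)\,e^{-n/40}$ for $i=1,2$, where $C(c)$ depends only on $c$.
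\end{lemma}
{\bf Proof}. We have $10\,G_i(e^{{\rm i}\psi})=|3\pm2e^{2{\rm i}\psi}|^2$. By Jensen's formula, $\log G_i(e^{{\rm i}\psi})$ has mean $\log\frac9{10}<-\frac1{10}$. So it equals $\log\frac9{10}+H'(\psi)$ for a smooth periodic function $H$. Taylor's formula gives
$$
\log G_i(b^j)\leq-\frac1{10}+\frac{H(\psi_{j+1})-H(\psi_j)}{\gamma_j}+C\eta .
$$
Choose $\eta$ with $C\eta\leq\frac1{20}$. By summation by parts, the sum over $j<n$ is at most
$$
-\frac n{20}+\frac{2\|H\|_\infty}{\gamma_{n-1}}\leq-\frac n{20}+\frac{2\|H\|_\infty}{c}\,n^{5/6},
$$
which proves the lemma. \hfill$\Box$

\subsection{Two blocks}\label{twosec}

The blocks are $(a,z)$ and $b$. Put
$$
x=1-|a|^2,\qquad y=1-|b|^2,\qquad\tau=[b,a]^3-(y-x),
$$
and let $D\subset\mathbb R^6$ be defined by $|x|,|y|,|\tau|<1$, $\langle a,b\rangle>0$ and $-\frac1{10}<z_i<1$. The likelihood is the polynomial
\begin{equation}\label{mod2}
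e^{l}=(1-x^2)(1-y^2)(1-\tau^2)\prod_{i=1}^2\big(1-z_i+z_iG_i(b)\big),
\end{equation}
and there are five missing bits, with means
\begin{equation}\label{q2}
q=\Big(\frac{2x}{1+x},\ \frac{2y}{1+y},\ \frac{1+\tau}2,\ w_1,\ w_2\Big).
\end{equation}
The idea is that $x$ and $y$ decrease like $1/n$ but at different moments, so $y-x$ changes sign at each step. Since $\tau$ is almost zero, the angle between $a$ and $b$ is about the cube root of $y-x$, and these angles are not summable.

\begin{theorem}\label{two}
The binary EM model (\ref{mod2})--(\ref{q2}) has two blocks and satisfies Assumptions \ref{ass1} and (H1). The circle $\{a=b,\ |b|=1,\ z=0\}$ is a trap.
\end{theorem}
{\bf Proof}. We have $\Theta=D\cap\{x,y,z_1,z_2\geq0\}$. Assumption \ref{ass1}(iv) holds in the coordinates $(x,\arg a,z)$ and $(y,\arg b)$, after centering. For fixed $b$, the vector $q$ determines $z$, $|a|$ and $[b,a]$, and hence $a$ because $\langle a,b\rangle>0$. The second block is similar, so (H1) holds. Moreover, as long as $0<x,y\leq\frac1{10}$ and $|\tau|\leq\frac1{10}$, we have $|y-x+\tau|^{1/3}<|a|\,|b|$. In this range, block 1 can thus realize any value of $(x,\tau)$, and block 2 any value of $(y,\tau)$.

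A. {\em The steps.} Up to terms which do not depend on $\theta$,
\begin{align}
\log(1-x^2)-K(\bar q_1,q_1)&=-2K\Big(\frac{\bar x}{1+\bar x},\,x\Big),\nonumber\\
\log(1-\tau^2)-K(\bar q_3,q_3)&=-3K\Big(\frac{1+\bar\tau/3}2,\,\frac{1+\tau}2\Big),\label{third}
\end{align}
and the first identity also holds for $y$. So in the above range a step of block 1 gives exactly
\begin{equation}\label{s1}
1/x=1/\bar x+1,\qquad\tau=\bar\tau/3 .
\end{equation}
In block 2, compare with the point where $y=\bar y/(1+\bar y)$ and $\tau=\bar\tau/3$. By (Z2) and Pinsker's inequality $K(\bar q,q)\geq2(q-\bar q)^2$, every point which does at least as well satisfies
\begin{equation}\label{s2}
\Big|y-\frac{\bar y}{1+\bar y}\Big|+\Big|\tau-\frac{\bar\tau}3\Big|\leq C\sqrt\zeta .
\end{equation}
When $\sqrt\zeta/\bar y$ is small, as it will be below, (\ref{s2}) defines a compact part of the slice inside $\Theta^\circ$. So a maximizer exists, and all maximizers satisfy (\ref{s2}).

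B. {\em The induction.} Fix a small $\epsilon>0$ and then a large $n_0>1/\epsilon$. Let the index $n$ refer to the start of the $n$th cycle, $n\geq0$, and put $N=n+n_0$. We claim that the inequalities
\begin{equation}\label{inv}
\Big|\frac1{x_n}-N\Big|<\epsilon,\quad
\Big|\frac1{y_n}-N-\frac12\Big|<\epsilon-\frac1N,\quad
|\tau_n|<N^{-3},\quad\zeta_n<N^{-10}
\end{equation}
hold for all $n$ if they hold for $n=0$ and $\zeta_0$ is small enough. These initial conditions define a nonempty open subset of $\Theta^\circ$.

Assume (\ref{inv}) up to index $n$. The first inequality propagates by (\ref{s1}). By (Z1) and (\ref{s2}),
$$
1/y_{n+1}=1/y_n+1+O(N^{-3}),\qquad|\tau_{n+1}|\leq N^{-3}/9+O(N^{-5}),
$$
so the next two propagate when $n_0$ is large. It follows that both $y_n-x_{n+1}$ and $x_{n+1}-y_{n+1}$ equal $(\frac12+O(\epsilon))N^{-2}$, with absolute implied constants. Recall that $[b,a]^3=y-x+\tau$. Thus the first step places $a$ ahead of $b$, and the second places $b$ ahead of $a$, each time by an angle $(1+O(\epsilon))(2N^2)^{-1/3}$. In other words,
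$$
\arg b^{n+1}-\arg b^n=(1+O(\epsilon))\gamma_n,\qquad\gamma_n=(2/N)^{2/3}.
$$
For $\epsilon$ small and $n_0$ large, Lemma \ref{avg} applies to $b^0,\ldots,b^{n+1}$. With (Z1), it gives $\zeta_{n+1}\leq C(n_0)\,\zeta_0\,e^{-(n+1)/40}$. For $\zeta_0$ small, independently of $n$, this is less than $(N+1)^{-10}$. The claim is proved.

Consequently $x$, $y$, $z$ and $a-b$ tend to zero, while $\arg b^n$ tends to infinity with vanishing increments. The cluster set is the stated circle, and it contains no KKT point by (\ref{gap}). \hfill$\Box$

\subsection{Three blocks}

In the previous example $t(\theta^k)$ converges, as Theorem \ref{pos}(i) requires. With three blocks, there is always one which has not just been updated and is not about to be. The next example keeps the dominant part of the gradient in that block.

The blocks are $(u_1,a,z)$, $(u_2,b)$ and $u_3$. The domain $D\subset\mathbb R^9$ is the convex set $|u_i|<1$, $|a|,|b|<2$, $-\frac1{10}<z_i<1$. Put
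$$
S(u)=\sum_{i<j}(u_i^2-u_j^2)^2+\frac34\sum_iu_i^{16},\qquad\Lambda(u)=-(u_1u_2+u_2u_3+u_3u_1),
$$
$$
e_1=|a|^2-1,\qquad e_2=|b|^2-1,\qquad e_3=[b,a]-(u_1u_2)^5 .
$$
The form $\Lambda$ is the one used by Powell (1973). The log-likelihood is
\begin{equation}\label{mod3}
l=-S(u)-\Lambda(u)^3-e_1^2-e_2^2-e_3^2+l_0(z,b).
\end{equation}
For a constant $\epsilon\in(0,\frac14)$, the nine missing bits have means
\begin{equation}\label{q3}
\frac{1+u_i^{11}}2\ \ (i=1,2,3),\qquad\frac{1+\epsilon a_i}2,\ \ \frac{1+\epsilon b_i}2,\ \ w_i\ \ (i=1,2).
\end{equation}
The function $K_0(\bar v,v)=K(\frac{1+\bar v}2,\frac{1+v}2)$ satisfies
\begin{equation}\label{K0}
\frac{(v-\bar v)^2}2\leq K_0(\bar v,v)\leq\frac{(v-\bar v)^2}{1-v^2},\qquad
\frac{\partial K_0}{\partial v}=\frac{v-\bar v}{1-v^2}.
\end{equation}

\begin{theorem}\label{three}
The binary EM model (\ref{mod3})--(\ref{q3}) has three blocks and satisfies Assumptions \ref{ass1} and (H2). If $\epsilon$ is small enough, the circle $\{u=0,\ a=b,\ |b|=1,\ z=0\}$ is a trap. For an open set of starting points attracted by it, $t(\theta^k)$ does not converge and $E_k$ is of exact order $k^{-1/2}$.
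\end{theorem}
{\bf Proof}. The means (\ref{q3}) determine $u$, $a$, $b$ and then $z$, and the only constraints are $z_i\geq0$. This gives the first assertion.

We fix $\epsilon$ small and then $s_*\leq\epsilon^2$ small. Implied constants in parts A to C are absolute. Let $(c_0,c_1,c_2)=u^0$, let step $k$ replace $c_k$ by $c_{k+3}$, and put $s_k=c_k^2$. We prove by induction that the following hold before step $k$, where $s=s_{k+2}$.

\medskip
\noindent(a) The signs of $c_k,c_{k+1},c_{k+2}$ alternate, $0<s<s_*$, and
$$
\tfrac12s_j^7<s_{j-1}-s_j<\tfrac32s_j^7\quad\text{for }j=k+1,\,k+2 .
$$
(b) $\langle a,b\rangle>0$ and $|e_i|<\sqrt\epsilon\,s^5$ for $i=1,2,3$.\\
(c) $\zeta<s^{11}$.

\medskip
\noindent We start from any point of $\Theta^\circ$ which satisfies these conditions together with $s_2>s_*/2$, $|e_i|<\epsilon s_2^5$, and $\zeta$ small enough. Such points form a nonempty open set.

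Let $v$ be the coordinate of $u$ which moves in step $k$. By the symmetry $u\mapsto-u$ we may assume $c_{k+1}>0$. Put
$$
\sigma=\frac{s_{k+1}+s_{k+2}}2,\qquad\Lambda_0=|c_{k+1}c_{k+2}|,\qquad d=|c_{k+1}|-|c_{k+2}| .
$$
By (a), $\sigma$ and $\Lambda_0$ equal $s+O(s^7)$, and $d$ is positive and of exact order $s^{13/2}$. Leaving $z$ aside by (Z1), and up to a constant, the step minimizes $h(v)+T$, where
$$
h(v)=2(v^2-\sigma)^2+\tfrac34v^{16}+(\Lambda_0-vd)^3 .
$$
The remainder $T\geq0$ is the sum of $e_1^2+e_2^2+e_3^2$, of $K_0(c_k^{11},v^{11})$, and of the $K_0$ terms of the moving vector $a$ or $b$, if there is one. In block 2 it also contains, by (Z2) and (c), a function of $b$ with values in $[0,Cs^{11}]$. A minimizer exists on the closure of the range of these variables. The estimates below apply to every such minimizer and show that it is interior.

A. {\em The size and sign of $v$.} By (b), $|a-b|=O(s^5)$. Any competitor $v'$ with $v'^2\leq2s$, with $a$ and $b$ unchanged, therefore has $T=O(s^{10})$. Hence
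\begin{equation}\label{near}
h(v)\leq h(v')+O(s^{10})\quad\text{whenever }v'^2\leq2s .
\end{equation}
Take $v'=\sqrt\sigma$. Since $(\Lambda_0-vd)^3=\Lambda_0^3+O(s^{17/2})$ uniformly for $|v|\leq1$, we get $v^2=s+O(s^4)$. We may then take $v'=-v$. If $v$ were negative, we would have $h(v)-h(-v)\geq6\Lambda_0^2|v|d\geq cs^9$, contrary to (\ref{near}). So $c_{k+3}=v>0$, and the signs keep alternating.

B. {\em The vectors $a$ and $b$.} Suppose that block 1 moves, and keep $v$ at its new value. Compare the new $a$ with the unit vector $a'$ for which $e_3=0$ and $\langle a',b\rangle>0$. Since $|a'-\bar a|=O(s^5)$, (\ref{K0}) gives
$$
e_1^2+e_3^2+\tfrac12\epsilon^2|a-\bar a|^2\leq C\epsilon^2s^{10}.
$$
In block 2 the same bound holds with $e_2$ and $b$ in place of $e_1$ and $a$, because $s^{11}\leq\epsilon^2s^{10}$. The moving vector is thus displaced by $O(s^5)$, which preserves $\langle a,b\rangle>0$. Each $e_i$ is reset to $O(\epsilon s^5)$ at least once in every three steps, and is constant between resets. Over three steps $s$ changes by a factor $1+O(s_*^3)$. So (b) persists when $\epsilon$ is small.

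C. {\em The decrease of $s$.} We now write the first order condition in $v$. The derivatives of $(\Lambda_0-vd)^3$, $e_3^2$ and $K_0(c_k^{11},v^{11})$ are respectively $O(s^{17/2})$, $O(s^{19/2})$ and $O(s^{21/2})$. Dividing by $8v$, we obtain $v^2-\sigma+\frac32v^{14}=O(s^8)$, that is,
$$
s_{k+2}-s_{k+3}=\tfrac32s^7-\tfrac12(s_{k+1}-s_{k+2})+O(s^8).
$$
By (a), the right side lies between $\frac34s^7$ and $\frac54s^7$ up to $O(s^8)$. So (a) persists. It also follows from (a) that the increments of $s_k^{-6}$ lie in $[2,9]$. Thus $s_k$ is of exact order $(k+1)^{-1/6}$, with constants depending only on $s_*$.

D. {\em The rotation.} After step $3n$ we have $u_1u_2=c_{3n+3}c_{3n+1}>0$, and after step $3n+1$ we have $u_1u_2=c_{3n+3}c_{3n+4}<0$. In both cases $e_3=O(\epsilon s^5)$. Hence the $n$th cycle increases $\arg b$ by $(1+O(\epsilon))\gamma_n$, where $\gamma_n=2s_{3n}^5$ is decreasing and of exact order $(n+1)^{-5/6}$. Apply Lemma \ref{avg} to the completed cycles. With (Z1), it shows that throughout cycle $n$ the value of $\zeta$ is at most $C(s_*)e^{-n/40}$ times its initial value. This gives (c) if the initial value is small enough, and completes the induction.

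Since $\gamma_n\to0$ and $\sum\gamma_n=\infty$, the cluster set is the stated circle. It contains no KKT point by (\ref{gap}). The sequence $t(\theta^k)$ does not converge, by (H2). Finally $l$ vanishes on the circle and $l(\theta^k)=-(1+o(1))s_k^3$, which gives the order of $E_k$. \hfill$\Box$

\begin{corollary}\label{class}
Fix $R$ and one of the conditions (H1), (H2), (H3). For the class of models with $R$ blocks satisfying this condition and Assumptions \ref{ass1}, the following are equivalent.

(i) Every admissible sequence converges to a KKT point.

(ii) Every admissible sequence has at least one KKT cluster point.

(iii) No binary EM model in the class has a trap.

(iv) The condition is (H1) and $R=1$, or it is (H2) and $R\leq2$, or it is (H3).
\end{corollary}
{\bf Proof}. Clearly (i) implies (ii) and (ii) implies (iii). Theorem \ref{pos} shows that (iv) implies (i). If (iv) fails, take the model of Theorem \ref{two} or \ref{three} and append as many scalar blocks $v\in(-1,1)$ as needed, each with a likelihood factor $1-v^2$ and a bit of mean $(1+v)/2$. These blocks do not interact with the others, and by (\ref{third}) each update divides $v$ by $3$. So (iii) fails. \hfill$\Box$

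\begin{rem}
{\rm The examples are consistent with Theorem 3.2 and Corollary 3.1 of CHP, whose multipliers have no prescribed sign. They show that these multipliers cannot be taken nonnegative, even at a single well chosen cluster point. A nondifferentiable penalty does not help. Adding $\lambda(z_1+z_2)$ to $l$ and using the penalty $\lambda(|z_1|+|z_2|)$, $\lambda>0$, changes neither the iterates nor the failure of the KKT condition.}
\end{rem}

\subsection{The sharp threshold for two blocks}

Between (H1) and (H3) lies a scale of H\"older conditions. To allow all real exponents, we now drop analyticity and consider the interior case. Let $R=2$, $p_r=0$, $l\in C^2(D)$, $t\in C^1(D)$ with all $t_j>0$, and let (H1) and Assumption \ref{ass1}(iii) hold. We say that an admissible sequence of such a model has {\em type} $(m,\vartheta)$ if, near each of its cluster points $\theta^*$,
$$
|l(\theta)-l(\theta^*)|^\vartheta\leq C\|\nabla l(\theta)\|,\qquad
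\|\theta-\theta'\|^m\leq C\|t(\theta)-t(\theta')\|,
$$
the second inequality being required for $\theta,\theta'$ in a common slice.

\begin{theorem}\label{thr}
Let $m>1$ and $\frac12<\vartheta<1$. All admissible sequences of type $(m,\vartheta)$, in all such two-block models, converge if and only if
$$
\vartheta<\frac m{2m-1}.
$$
\end{theorem}
{\bf Proof}. The condition is equivalent to $m<\vartheta/(2\vartheta-1)$. When $A$ is empty, the proofs of Lemmas \ref{mono} and \ref{key} for $R=2$ use only the stated smoothness and (\ref{lojeq}). So (\ref{rec}) holds with the given $\vartheta$. Under the condition, $\|\theta^{k+1}-\theta^k\|=O(\Delta_k^{1/(2m)})$ is summable by Lemma \ref{sum}.

Conversely, let $m\geq\vartheta/(2\vartheta-1)$. Put $\kappa=\vartheta/(1-\vartheta)>1$ and write $\{v\}^m={\rm sgn}(v)|v|^m$. In the model of Section \ref{twosec}, remove $z$, redefine $\tau=\{[b,a]\}^m-(y-x)$, and take
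$$
q=\Big(\frac{1+x}2,\frac{1+y}2,\frac{1+\tau}2\Big),\qquad l=-V(x)-V(y),\qquad V(x)=\int_0^x\frac{\{v\}^\kappa}{1-v^2}\,dv .
$$
This model has the required smoothness, and (H1) holds as before. Near the circle $\{a=b,\ |b|=1\}$, the quantities $|l|$ and $\|\nabla l\|$ have exact orders $(|x|+|y|)^{\kappa+1}$ and $(|x|+|y|)^\kappa$, and $\kappa/(\kappa+1)=\vartheta$. Also $(x,[b,a])$ and $(y,[b,a])$ are local coordinates on the two kinds of slices, and $|v-v'|^m\leq C|\{v\}^m-\{v'\}^m|$. Both inequalities defining the type therefore hold near this circle.

Start from $a=b$ with $x_0=y_0>0$ small, so that $\tau=0$. By (\ref{K0}), each step preserves $\tau=0$, and after $n$ cycles $x=y=x_n$, where $x_{n+1}+x_{n+1}^\kappa=x_n$. Thus $x_n$ has exact order $n^{-1/(\kappa-1)}$. The first step of cycle $n$ sets $[b,a]=x_{n+1}^{\kappa/m}$, and the second sets $b=a$. Since $\kappa/(\kappa-1)=\vartheta/(2\vartheta-1)\leq m$, the angles have a divergent sum, and the cluster set is the whole circle. \hfill$\Box$

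\medskip
For $m=\kappa=3$ this last model is analytic. So under (H1) the iterates of an analytic model may fail to converge even when no constraint is active.

\section{Conclusion}

Under the assumptions of CHP, the multiplier rule at boundary cluster points cannot be strengthened to the KKT condition, even for two-block EM with a polynomial likelihood. In the analytic, block-aligned setting and for admissible sequences, global injectivity of $t$ restores convergence to a KKT point for two blocks but not for three. Adding a blockwise immersion condition to the assumption of CHP restores it for any number of blocks. Our examples were built for the purpose, and we make no claim about the mixture of regressions studied by CHP. In that model the penalty couples the blocks, and (H1) itself fails where a mixing weight vanishes.

\section{Appendix: Subgradients and the \L ojasiewicz inequality}

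A vector $g$ is a Fr\'echet subgradient of $f$ at $\xi$ if $f(\xi+h)\geq f(\xi)+\langle g,h\rangle-o(\|h\|)$. A partial subgradient in block $r$ is defined in the same way with $g,h\in\mathcal S_r$. If $\xi$ locally minimizes $f+\varphi$ on its slice and $\varphi$ is differentiable, then $-\nabla_{[r]}\varphi(\xi)$ is such a partial subgradient.

Suppose that $f=f_0+\sum_rf_r(\xi_{[r]})$ with $f_0\in C^2$. Two facts follow directly from the definition. First, partial subgradients at one point, one for each block, add up to a subgradient. Second, if $g$ is a partial subgradient in block $r$ at $\xi$, and $\xi'_{[r]}=\xi_{[r]}$, then
\begin{equation}\label{move}
g+\nabla_{[r]}f_0(\xi')-\nabla_{[r]}f_0(\xi)=g+O(\|\xi'-\xi\|)
\end{equation}
is a partial subgradient in block $r$ at $\xi'$.

\begin{proposition}{\rm [Bolte, Daniilidis and Lewis (2007), Theorem 3.1].}\label{loj}
Let $f$ be continuous and subanalytic near $0$, with $f(0)=0$. There are $\vartheta\in(0,1)$ and $C$ such that $|f(\xi)|^\vartheta\leq C\|g\|$ for all $\xi$ near $0$ and all limiting subgradients $g$ of $f$ at $\xi$, in particular for all Fr\'echet subgradients.
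\end{proposition}

The reference states this at critical points. At other points it is immediate, because nearby subgradients are bounded away from zero. The exponent can always be increased, so we may take $\vartheta>\frac12$.

\end{document}
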